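\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\def\hV{\widehat{\mathcal{V}}}
\def\hl{\widehat{\lambda}}
\def\bU{\boldsymbol{U}}
\def\bX{\boldsymbol{X}}
\def\bY{\boldsymbol{Y}}
\def\bZ{\boldsymbol{Z}}
\def\be{\boldsymbol{e}}
\def\beps{\boldsymbol{\varepsilon}}
\def\one{\boldsymbol{1}}

\begin{document}

\begin{center}
\textbf{\large A PLANAR PROOF OF THE NULL DISTRIBUTION OF\\[6pt]
GENERALIZED DISTANCE COVARIANCE FOR A SINGLE SNP}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{ABSTRACT}
\begin{quotation}
Edelmann, Castro-Prado and Goeman introduced a family of distance covariance tests for the association between a SNP and a quantitative trait. Their main result is the exact null distribution of the test statistic under Gaussian errors, with or without covariates, and its evaluation by an Appell series. The evaluation rests on the theory of the generalized $F$-distribution. We give a short, self-contained proof of the whole result. After one rotation, the distribution function is the mass of an ellipse under a radial density in the plane, and the Appell series is the binomial expansion of that density. The same picture gives an elementary integral for the p-value at every threshold. It also proves screening bounds for the p-value without results on stochastic orders, and corrects one of the published bounds. Short proofs of the asymptotic distribution, the description of the detectable alternatives and local optimality are included.
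\end{quotation}

\noindent\textbf{Keywords}: Distance covariance; Single nucleotide polymorphisms; Ratios of quadratic forms; Generalized $F$-distribution; Appell series; Polar coordinates.

\section{INTRODUCTION}

A genome-wide association study tests a very large number of single-nucleotide polymorphisms (SNPs), typically at level $5\times10^{-8}$. Resampling is expensive at this level and limit theorems can be inaccurate, so exact null distributions are valuable. Edelmann, Castro-Prado and Goeman (2025), henceforth ECG, obtained one for a family of generalized distance covariances that can detect non-additive genetic effects. We take this to be their main theorem. It consists of their Theorem~3.4, its extension to nuisance covariates in their Theorem~5.4, and the Appell series for the p-value in their Section~3.3.

The existing proof has two stages. In the first, a feature representation of the statistic is quoted from Edelmann and Goeman (2022), two $n\times n$ matrices are diagonalized simultaneously, and the eigenvalues are transferred to a $2\times2$ matrix. In the second, the Appell series is quoted from Dunkl and Ramirez (2001, Theorem~3). That theorem is proved by expanding a density as an infinite mixture of $F$-densities, summing the mixture to a Lauricella function, writing this function as an integral over a simplex, and integrating once more by a change of variables to a larger simplex.

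In this work, we prove the theorem from the definitions. The three genotypes are the vertices of a triangle, and turning the triangle to its principal axes gives the first stage. The second stage follows from a single fact: the squared length of a standard normal vector in the plane is exponentially distributed. Neither a mixture expansion nor an identity between special functions is needed.

Several ingredients are known. The feature representation is that of Sejdinovic et al.\ (2013) and Edelmann and Goeman (2022); we verify the case we need directly. The canonical form of a ratio of quadratic forms in regression residuals is classical (Durbin and Watson, 1950), and our first stage, like that of ECG, is an instance of it. Series for general ratios are given by Hillier (2001) and Forchini (2002). Computing tails in polar coordinates is familiar from Craig (1991), and Romero-Jerez and Lopez-Martinez (2014) write a positively weighted sum of two $\chi^2_1$ variables as a mixture of exponentials. We apply this idea after studentization, where a weight may be negative. More recently, Edelmann (2026) has studied the asymptotic null distribution for general distances.

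Section~2 fixes notation. Section~3 contains the distributional results, the main theorem being Theorems~\ref{th:finite} and~\ref{th:pvalue}. Section~4 treats the behaviour under alternatives and is not needed for Section~3. Section~5 compares the proofs. All proofs are in Appendix~A, and Appendix~B contains a counterexample to one bound of ECG.

\section{BACKGROUND}

\subsection{Generalized distance covariance for SNP data}

Fix $b\in[0,4]$. Let $d_b$ be the symmetric function on $\{0,1,2\}^2$ that vanishes on the diagonal and satisfies
$$d_b(0,1)=d_b(1,2)=1,\qquad d_b(0,2)=b.$$
The data are genotypes $\bX\in\{0,1,2\}^n$, responses $\bY\in\R^n$, and a covariate matrix $\bZ\in\R^{n\times(q+1)}$ of full column rank whose first column is $\one$. The case without covariates is $q=0$. Put
$$M=I-\bZ(\bZ^\top\bZ)^{-1}\bZ^\top,\qquad m=n-q-1,\qquad \be=M\bY,\qquad \widehat\sigma^2=\|\be\|^2/n.$$
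Thus $M$ is an orthogonal projection of rank $m$, and the residuals $e_i$ sum to zero. The statistic of ECG is
$$\hV_b^2=\frac1{n^2}\tr\big(D^{\bX}(I-H)D^{\be}(I-H)\big),$$
where $D^{\bX}_{ij}=d_b(X_i,X_j)$, $D^{\be}_{ij}=\frac12(e_i-e_j)^2$ and $H=\one\one^\top/n$.

The null hypothesis states that the three genotypes have the same effect on the mean response. Absorbing this common effect into the intercept, we write it as
\begin{equation}\label{eq:null}
\bY=\bZ\gamma+\beps .
\end{equation}

\subsection{Feature maps}

By a \emph{feature map} we mean any $\Phi:\{0,1,2\}\to\R^r$ such that
\begin{equation}\label{eq:feature}
\tfrac12\|\Phi(x)-\Phi(x')\|^2=d_b(x,x').
\end{equation}
This includes all feature maps in the sense of ECG, which up to translation satisfy $\langle\Phi(x),\Phi(x')\rangle=d_b(x,x_0)+d_b(x',x_0)-d_b(x,x')$ for some $x_0$. Appending a zero coordinate if necessary, we assume $r\ge2$. The standard example is the isosceles triangle
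\begin{equation}\label{eq:triangle}
\Phi(x)=\Big(\sqrt{\tfrac b2}\,(x-1),\ \sqrt{\tfrac{4-b}2}\,1_{\{x=1\}}\Big)^\top .
\end{equation}
Given any feature map, let $\bU$ be the matrix with rows $\Phi(X_i)^\top$. Let $\hl_1\ge\hl_2\ge0$ be the two largest eigenvalues of
$$\widehat K=\tfrac1n\,\bU^\top M\bU=\tfrac1n\,(M\bU)^\top(M\bU).$$

\begin{lemma}\label{lem:rep}
We have $n^2\,\hV_b^2=\|\bU^\top\be\|^2$, and $\widehat K$ has rank at most two.
\end{lemma}

\section{THE NULL DISTRIBUTION, WITH OR WITHOUT NUISANCE COVARIATES}

\subsection{Asymptotic and finite sample distribution}

We begin with the limit law, which does not require normal errors.

\begin{theorem}[ECG, Theorems 3.3 and 5.3]\label{th:asy}
Assume \eqref{eq:null}, where $\bZ$ has rows $Z_i^\top$ and the $(X_i,Z_i,\varepsilon_i)$ are i.i.d.\ copies of $(X,Z,\varepsilon)$. Suppose that $\E[ZZ^\top]$ is finite and invertible, and that $\varepsilon$ is independent of $(X,Z)$ with mean $0$ and variance $\sigma^2<\infty$. Then
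$$n\,\hV_b^2\stackrel{\mathcal D}{\longrightarrow}\sigma^2(\lambda_1Q_1^2+\lambda_2Q_2^2),$$
where $Q_1,Q_2$ are independent standard normal and $\lambda_1,\lambda_2$ are the two largest eigenvalues of
$$K=\E[\Phi(X)\Phi(X)^\top]-\E[\Phi(X)Z^\top]\,\E[ZZ^\top]^{-1}\,\E[Z\,\Phi(X)^\top].$$
\end{theorem}

Without covariates, $K$ is the covariance matrix of $\Phi(X)$. For the triangle \eqref{eq:triangle} and $p_j=\P(X=j)$, this is
$$K=\begin{pmatrix}\frac b2\big(p_0+p_2-(p_0-p_2)^2\big)&\frac12\sqrt{b(4-b)}\;p_1(p_0-p_2)\\[3pt]
\frac12\sqrt{b(4-b)}\;p_1(p_0-p_2)&\frac{4-b}2\,p_1(1-p_1)\end{pmatrix},$$
and $\widehat K$ is the same matrix with the observed genotype frequencies in place of the $p_j$. These are the matrices in Theorems~3.3 and~3.4 of ECG, up to the sign of the off-diagonal entries, which does not affect the eigenvalues.

For normal errors the distribution is known exactly.

\begin{theorem}[ECG, Theorems 3.4 and 5.4]\label{th:finite}
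Let $\bX$ and $\bZ$ be fixed, let $m\ge2$, and assume \eqref{eq:null} with $\beps\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. Then there are independent standard normal variables $Q_1,\dots,Q_m$ such that, almost surely,
\begin{equation}\label{eq:ratio}
\frac{\hV_b^2}{\widehat\sigma^2}=\frac{\hl_1Q_1^2+\hl_2Q_2^2}{Q_1^2+\dots+Q_m^2}.
\end{equation}
In particular, for every real $k$,
\begin{equation}\label{eq:Tn}
\P\Big(\frac{n\hV_b^2}{\widehat\sigma^2}\ge k\Big)
=\P\Big(\big(\hl_1-\tfrac kn\big)Q_1^2+\big(\hl_2-\tfrac kn\big)Q_2^2-\tfrac kn\sum_{j=3}^mQ_j^2\ge0\Big),
\end{equation}
and the same holds with both inequalities strict.
\end{theorem}

If $(\bX,\bZ)$ is random and independent of $\beps$, the theorem applies conditionally on $(\bX,\bZ)$.

\subsection{Computing \textit{p}-values}

We keep the assumptions of Theorem~\ref{th:finite} and let $m\ge3$ and $k>0$. Denote the probability \eqref{eq:Tn} by $p$, and put
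$$t=k/n,\qquad \nu=m-2,\qquad a_j=\hl_j-t,\qquad \ell(\theta)=\hl_1\cos^2\theta+\hl_2\sin^2\theta .$$
With the rising factorial $(c)_i=c(c+1)\cdots(c+i-1)$, the Appell series is defined for $|u|,|v|<1$ by
$$F_1(c;\beta,\beta';\delta;u,v)=\sum_{i,j\ge0}\frac{(c)_{i+j}(\beta)_i(\beta')_j}{(\delta)_{i+j}}\,\frac{u^iv^j}{i!\,j!}.$$

\begin{theorem}\label{th:pvalue}
For every $t>0$,
\begin{equation}\label{eq:angle}
p=\frac1{2\pi}\int_{\{\theta\in[0,2\pi):\ \ell(\theta)>t\}}\Big(1-\frac t{\ell(\theta)}\Big)^{\nu/2}d\theta .
\end{equation}
If $t<\hl_2$, then, with $v=t/\hl_2$ and $u=(1-a_2/a_1)\,v$,
\begin{equation}\label{eq:appell}
1-p=\frac{\nu t}{2\sqrt{a_1a_2}}\,(1-v)^{\nu/2+1}\,F_1\Big(\frac\nu2+1;\frac12,1;2;u,v\Big).
\end{equation}
\end{theorem}

Equation \eqref{eq:appell} is the formula of ECG, in whose notation $\alpha_j=2a_j$ and $x=\nu t$. Equation \eqref{eq:angle} also covers $t\ge\hl_2$, where their Appell formula does not apply. It expresses a small p-value directly, without subtraction from one.

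To avoid evaluating $p$ for every SNP, ECG screen with simple bounds. Write $\overline G_{d,\nu}$ for the upper tail of the $F$-distribution with $d$ and $\nu$ degrees of freedom.

\begin{proposition}\label{prop:bounds}
If $a_2>0$, then
$$\max\Big\{\P(a_1Q_1^2+a_2Q_2^2\ge\nu t),\ \overline G_{1,\nu}\Big(\frac{\nu t}{a_1}\Big),\ \overline G_{2,\nu}\Big(\frac{\nu t}{2\sqrt{a_1a_2}}\Big)\Big\}
\le p\le2\,\overline G_{1,\nu}\Big(\frac{\nu t}{a_1+a_2}\Big).$$
If $a_2\le0<a_1$, then $\overline G_{1,\nu+1}\big((\nu+1)t/a_1\big)\le p\le\overline G_{1,\nu}(\nu t/a_1)$. If $a_1\le0$, then $p=0$.
\end{proposition}

This is Proposition~3.5 of ECG with two changes in the case $a_2>0$. The third lower bound is stronger by the factor $2$ in its argument; in this form it is due to Jensen and Ramirez (see Dunkl and Ramirez, 2001, Equation~(32)). The upper bound has constant $2$ and $\nu$ degrees of freedom, where ECG print $5$ and $\nu+1$. Appendix~B shows that the printed upper bound fails in the extreme tail.

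\section{DETECTABLE ALTERNATIVES AND THE LOCALLY MOST POWERFUL PROPERTY}

For completeness, we also prove the two results of ECG that describe the test under alternatives. Let $\E|Y|<\infty$, $\mu=\E Y$ and $\mu_j=\E[Y\mid X=j]$. Double centering turns $\frac12(y-y')^2$ into $-(y-\mu)(y'-\mu)$, so the population version of the statistic is
$$\V_b^2=-\E\big[d_b(X,X')(Y-\mu)(Y'-\mu)\big],$$
where $(X',Y')$ is an independent copy of $(X,Y)$. In this form it requires only a first moment.

\begin{theorem}[ECG, Theorem 3.1 and Proposition 3.2]\label{th:zero}
If $\mu_0=\mu_1=\mu_2$, then $\V_b^2=0$. When all $p_j$ are positive, the converse holds for every integrable $Y$ if and only if $0<b<4$.
\end{theorem}

\begin{theorem}[ECG, Theorem 4.4]\label{th:lmp}
Let $\bX$ be fixed and $\bY=\mu\one+\tau\bU B+\beps$, where $\mu$ is known, $\beps\sim\mathcal N(0,\sigma^2I)$, and $B$ is independent of $\beps$ with $\E B=0$ and $\E[BB^\top]=I$. The power of every test of $\tau^2=0$ has a right derivative in $\tau^2$ at $0$. A test that rejects when $S=\|\bU^\top(\bY-\mu\one)\|^2$ is at least a constant $s_0$ maximizes this derivative among all tests of the same size.
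\end{theorem}

By Lemma~\ref{lem:rep} with $q=0$, replacing $\mu$ by the sample mean turns $S/n^2$ into $\hV_b^2$.

\section{DISCUSSION}

The proof of the main theorem consists of the proofs of Lemma~\ref{lem:rep}, Theorem~\ref{th:finite} and Theorem~\ref{th:pvalue}. For the reduction \eqref{eq:Tn}, the argument of ECG was already short and the gain is modest. We avoid the passage through kernels, the simultaneous diagonalization and the transfer of eigenvalues, and one argument serves with and without covariates.

The larger gain is in evaluating the distribution. The mixture expansion and the Lauricella functions behind the result of Dunkl and Ramirez are replaced by the one-line computation \eqref{eq:radial} and a binomial expansion. Similarly, ECG prove their screening bounds using a series for quadratic forms, monotone likelihood ratios, the star-shaped order and an extremal inequality for Gaussian quadratic forms. Here the main tools are $1+x\le e^x$, a comparison of areas and a union bound.

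The elementary form of \eqref{eq:angle} depends on the fact that three genotypes lie in a plane. Dunkl and Ramirez allow any number of weights, a generality that the theorem of ECG does not need and that we have not addressed.

\section*{REFERENCES}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Appell, P. and Kamp\'e de F\'eriet, J. (1926). \emph{Fonctions hyperg\'eom\'etriques et hypersph\'eriques; polynomes d'Hermite}. Gauthier-Villars, Paris.
\item Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proceedings of IEEE MILCOM '91}, 571--575.
\item Dunkl, C. F. and Ramirez, D. E. (2001). Computation of the generalized $F$ distribution. \emph{Australian \& New Zealand Journal of Statistics} 43, 21--31. Numbering as in arXiv:math/9906095.
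\item Durbin, J. and Watson, G. S. (1950). Testing for serial correlation in least squares regression.~I. \emph{Biometrika} 37, 409--428.
\item Edelmann, D. (2026). Approximating the null distribution of generalized distance covariance. arXiv:2608.23793.
\item Edelmann, D., Castro-Prado, F. and Goeman, J. J. (2025). A generalized distance covariance framework for genome-wide association studies. arXiv:2501.02403.
\item Edelmann, D. and Goeman, J. (2022). A regression perspective on generalized distance covariance and the Hilbert--Schmidt independence criterion. \emph{Statistical Science} 37, 562--579.
\item Forchini, G. (2002). The exact cumulative distribution function of a ratio of quadratic forms in normal variables, with application to the AR(1) model. \emph{Econometric Theory} 18, 823--852.
\item Goeman, J. J., van de Geer, S. A. and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. \emph{Journal of the Royal Statistical Society, Series B} 68, 477--493.
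\item Hillier, G. (2001). The density of a quadratic form in a vector uniformly distributed on the $n$-sphere. \emph{Econometric Theory} 17, 1--28.
\item Romero-Jerez, J. M. and Lopez-Martinez, F. J. (2014). A new framework for the performance analysis of wireless communications under Hoyt (Nakagami-$q$) fading. arXiv:1403.0537.
\item Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Annals of Statistics} 41, 2263--2291.
\end{list}

\appendix

\section{Proofs of the theoretical results}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
In $D^{\be}_{ij}=\frac12e_i^2+\frac12e_j^2-e_ie_j$, double centering removes the first two terms and preserves the third, since $\sum_ie_i=0$. Hence, by \eqref{eq:feature},
\begin{equation}\label{eq:square}
n^2\,\hV_b^2=-\frac12\sum_{i,j}e_ie_j\,\|\Phi(X_i)-\Phi(X_j)\|^2=\Big\|\sum_ie_i\,\Phi(X_i)\Big\|^2,
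\end{equation}
where we expanded the square and used $\sum_ie_i=0$ again. The columns of $\bU$ lie in the span of the three genotype indicator vectors. This span contains $\one$, and $M\one=0$, so $M\bU$ has rank at most two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:asy}]
By the law of large numbers, almost surely $\bZ^\top\bZ$ is invertible for large $n$, $\widehat K\to K$, and
$$A_n:=\bU^\top\bZ(\bZ^\top\bZ)^{-1}\longrightarrow A:=\E[\Phi(X)Z^\top]\,\E[ZZ^\top]^{-1}.$$
In particular, $K$ has rank at most two. Since $\be=M\beps$ and $K=\E[(\Phi(X)-AZ)(\Phi(X)-AZ)^\top]$, the central limit theorem and Slutsky's lemma give
$$\frac1{\sqrt n}\,\bU^\top\be=\begin{pmatrix}I&-A_n\end{pmatrix}\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\begin{pmatrix}\Phi(X_i)\\Z_i\end{pmatrix}\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\sigma^2K).$$
Take squared lengths, using Lemma~\ref{lem:rep} on the left and an orthonormal eigenbasis of $K$ on the right.
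\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
Rotating $\Phi$ preserves \eqref{eq:feature} and the eigenvalues of $\widehat K$, so we may assume $\widehat K=\operatorname{diag}(\hl_1,\hl_2,0,\dots,0)$. This says that the columns of $M\bU$ are
$$(n\hl_1)^{1/2}o_1,\quad(n\hl_2)^{1/2}o_2,\quad0,\ \dots,\ 0$$
for some orthonormal basis $o_1,\dots,o_m$ of the range of $M$. (A zero eigenvalue places no condition on the corresponding basis vector.) The variables $Q_j=o_j^\top\beps/\sigma$ are independent standard normal, and $\be=M\beps=\sigma\sum_jQ_jo_j$. By Lemma~\ref{lem:rep},
$$n\,\hV_b^2=\tfrac1n\|(M\bU)^\top\be\|^2=\sigma^2(\hl_1Q_1^2+\hl_2Q_2^2),\qquad n\,\widehat\sigma^2=\sigma^2(Q_1^2+\dots+Q_m^2).$$
Dividing gives \eqref{eq:ratio}, and clearing the denominator gives \eqref{eq:Tn} and its strict version.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pvalue}]
Let $R=Q_3^2+\dots+Q_m^2\sim\chi^2_\nu$ and $\xi=(Q_1,Q_2)/\sqrt R$. By \eqref{eq:Tn},
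\begin{equation}\label{eq:conic}
p=\P(a_1\xi_1^2+a_2\xi_2^2\ge t).
\end{equation}
The law of $\xi$ is rotation invariant, so its polar angle $\theta$ is uniform and independent of its length. As $Q_1^2+Q_2^2$ is exponential with mean $2$ and independent of $R$,
\begin{equation}\label{eq:radial}
\P(\|\xi\|^2\ge s)=\E\,e^{-sR/2}=(1+s)^{-\nu/2},\qquad s\ge0 .
\end{equation}
The event in \eqref{eq:conic} is $(\ell(\theta)-t)\|\xi\|^2\ge t$. Given $\theta$, it is impossible if $\ell(\theta)\le t$, and otherwise it has probability $(1-t/\ell(\theta))^{\nu/2}$ by \eqref{eq:radial}. This proves \eqref{eq:angle}.

Now let $t<\hl_2$ and $c=\nu/2+1$. By \eqref{eq:radial}, $\xi$ has density $f(z)=\frac\nu{2\pi}(1+\|z\|^2)^{-c}$. Thus $1-p$ is the area $\pi t/\sqrt{a_1a_2}$ of the ellipse $\mathcal E=\{a_1z_1^2+a_2z_2^2<t\}$ times the average of $f$ over $\mathcal E$. A uniform point of $\mathcal E$ has coordinates $z_j=w_j\sqrt{t/a_j}$, with $w$ uniform on the unit disc. Since $(1-v)t=va_2$,
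$$(1-v)(1+\|z\|^2)=1-v+v\,\frac{a_2}{a_1}\,w_1^2+v\,w_2^2=1-u\,w_1^2-v\,(1-\|w\|^2).$$
Therefore
\begin{align*}
1-p&=\frac{\nu t\,(1-v)^c}{2\sqrt{a_1a_2}}\;\E\Big[\big(1-u\,w_1^2-v\,(1-\|w\|^2)\big)^{-c}\Big]\\
&=\frac{\nu t\,(1-v)^c}{2\sqrt{a_1a_2}}\sum_{i,j\ge0}(c)_{i+j}\,\frac{u^iv^j}{i!\,j!}\;\E\big[w_1^{2i}(1-\|w\|^2)^j\big].
\end{align*}
The binomial series converges because $0\le u\le v<1$, and it can be integrated termwise because its terms are nonnegative. Finally, $\|w\|^2$ is uniform on $[0,1]$ and independent of the angle of $w$, so
$$\E\big[w_1^{2i}(1-\|w\|^2)^j\big]=\int_0^{2\pi}\cos^{2i}\varphi\,\frac{d\varphi}{2\pi}\int_0^1s^i(1-s)^j\,ds
=\frac{(\frac12)_i}{i!}\cdot\frac{i!\,j!}{(i+j+1)!}=\frac{(\frac12)_i(1)_j}{(2)_{i+j}}.$$
This is \eqref{eq:appell}.
\end{proof}

The average over the disc is a form of the classical double integral for $F_1$ (Appell and Kamp\'e de F\'eriet, 1926). The derivation of Dunkl and Ramirez also ends at that integral; the ellipse leads to it in one step.

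\begin{proof}[Proof of Proposition \ref{prop:bounds}]
We keep the notation of the previous proof. Let $a_2>0$ and $x=t/(\ell(\theta)-t)$. Given $\theta$, the event $a_1Q_1^2+a_2Q_2^2\ge\nu t$ has probability $e^{-\nu x/2}$, and the event in \eqref{eq:conic} has probability $(1+x)^{-\nu/2}$. So $1+x\le e^x$ gives the first lower bound. The second follows by dropping $a_2\xi_2^2$ from \eqref{eq:conic}, since $\nu\xi_1^2\sim F_{1,\nu}$.

For the third, let $\mathcal B$ be the centred disc with the same area as $\mathcal E$. The sets $\mathcal B\setminus\mathcal E$ and $\mathcal E\setminus\mathcal B$ have equal areas, and $f$ decreases with $\|z\|$. Hence $p\ge\P(\xi\notin\mathcal B)=\P(\|\xi\|^2\ge t/\sqrt{a_1a_2})$, which is the claim since $\nu\|\xi\|^2/2\sim F_{2,\nu}$. For the upper bound, the event in \eqref{eq:conic} forces $(a_1+a_2)\xi_j^2\ge t$ for $j=1$ or $j=2$.

If $a_2\le0<a_1$, then $-t\le a_2\le0$. As in ECG, replacing the coefficient $a_2$ of $Q_2^2$ in \eqref{eq:Tn} by $-t$ and by $0$ gives the two bounds. If $a_1\le0$, the event in \eqref{eq:conic} is empty.
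\end{proof}

\begin{proof}[Proof of Theorem \ref{th:zero}]
The numbers $c_j=\E[(Y-\mu)1_{\{X=j\}}]=p_j(\mu_j-\mu)$ sum to zero. As in \eqref{eq:square},
$$\V_b^2=-\sum_{j,l}c_jc_l\,d_b(j,l)=\Big\|\sum_jc_j\Phi(j)\Big\|^2,$$
which proves the first claim. If all $p_j$ are positive, every vector $(c_0,c_1,c_2)$ with sum zero occurs, namely for $Y=c_X/p_X$. The converse therefore holds exactly when $\Phi(0),\Phi(1),\Phi(2)$ are affinely independent. By \eqref{eq:triangle}, this means $0<b<4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lmp}]
This is the score argument of Goeman et al.\ (2006), written out for the present model. For a test $\psi:\R^n\to[0,1]$, let $g(\beta)=\E\,\psi(\mu\one+\bU\beta+\beps)$. Differentiating the normal density shows that $g$ has bounded continuous second derivatives, with Laplacian
$$\Delta g(0)=\sigma^{-4}\,\E_0[\psi S]-\sigma^{-2}\tr(\bU^\top\bU)\,\E_0[\psi],$$
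where $\E_0$ refers to $\tau=0$. By Taylor's formula and dominated convergence, the power is
$$\E\,g(\tau B)=g(0)+\tfrac12\tau^2\Delta g(0)+o(\tau^2).$$
If $\psi$ has the same size as $\psi^*=1_{\{S\ge s_0\}}$, then $\E_0[(\psi^*-\psi)S]=\E_0[(\psi^*-\psi)(S-s_0)]\ge0$, because the last integrand is nonnegative.
\end{proof}

\section{Additional results}

\subsection{The upper bound in Proposition 3.5 of ECG}

For $a_2>0$, the upper bound printed by ECG reads, in our notation,
$$p^{**}=5\,\overline G_{1,\nu+1}\Big(\frac{(\nu+1)t}{a_1+a_2}\Big).$$
Take $b=1$, no covariates, and a fixed sample of size $n\ge6$ in which the three genotypes are equally frequent. Then $\hl_1=\hl_2=\frac13$. For $t=\frac13-a$ with $0<a<\frac13$, Equation \eqref{eq:angle} gives $p=(3a)^{\nu/2}$. On the other hand, $\xi_1^2\le\|\xi\|^2$ and \eqref{eq:radial}, both with $\nu+1$ in place of $\nu$, give
$$p^{**}\le5\Big(1+\frac t{2a}\Big)^{-(\nu+1)/2}=O\big(a^{(\nu+1)/2}\big)\qquad(a\downarrow0).$$
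Hence $p^{**}/p\to0$, so no constant in place of $5$ makes the bound valid with $\nu+1$ degrees of freedom. The example lies near the largest possible value of the statistic, and the exact distribution stated by ECG is unaffected.

\end{document}
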